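# Complexity of Triggered Packet Streams: #P-Hardness and a Subexponential Method for Hyperexponential Triggering Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $\mathrm{M^T/G/1}$ queue, every customer of a Poisson stream is followed by a second customer after an independent triggering delay. Rahnamania, Mandjes and Ashtiani gave a matrix-analytic method that reaches any accuracy when the delay is exponential. We show how far such a result can be extended. Fix a stable load, a phase-type service distribution common to both classes, and an arbitrarily short interval of rates, all rational. Let the input be a precision $p$, in unary, and a delay distribution that mixes $k$ exponentials with rates in this interval. We prove that computing the mean waiting time within $2^{-p}$ is #P-hard. Conversely, it can be computed in time $e^{O(\sqrt p)}$ times a polynomial, whatever the value of $k$. Under the exponential time hypothesis, $\sqrt p$ cannot be replaced by $p^{o(1)}$. The lower bound rests on an identity: the response of the mean workload to a rapidly oscillating change in the delay density is given by the free energy of a Gaussian field on the circle.

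## I. Introduction

A sensor that raises an alarm and sends a full report later feeds a link with pairs of packets. So does a radio that repeats each packet without waiting for feedback. The $\mathrm{M^T/G/1}$ queue [1] describes the superposition of many such sources: *primary* customers arrive as a Poisson process, and each is followed by one *secondary* customer after a *triggering delay*.

Even if each device has an exponential delay, devices differ in speed. The delay of a typical pair is then hyperexponential, that is, a finite mixture of exponentials. We show that this small change makes high-precision analysis of the queue as hard as computing the permanent.

### A. Prior Work and Analysis Challenges

The first analyses of the model, reviewed in [1], [2], were heuristic and assumed identical exponential service times. In [1], general service times are handled for exponential delays by truncating the number of pending secondary customers. The authors point to a curse of dimensionality for other delays.

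Their follow-up [2] gives stochastic bounds that do not depend on the delay distribution, and leaves exact analysis open. It observes that a $k$-phase delay calls for a $k$-dimensional vector of counts. These observations concern one state description, and do not exclude a better description or a closed formula.

Classical intractability results for queues concern the control of networks [3] and constrained random walks whose dimension is part of the input [4]. Here there is one uncontrolled server, and pending customers do not interact. We know of no earlier complexity lower bound for this model.

Several of our tools are borrowed. Expansions in inserted customers come from light-traffic and Poisson perturbation theory [5], [6]. The formal analogy between Poisson pairs and Gaussian fields underlies Gauss–Poisson processes [7]. Removing a large oscillation by a change of variables and then averaging is standard in vibrational control [8]. Rapid fluctuations of fixed amplitude in an arrival rate average out [9], so we let the amplitude grow with the frequency. We also use interpolation reductions [10], the Mayer expansion of statistical mechanics, and the idea of encoding cliques in circulant graphs [11].

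### B. Contributions

All results assume a fixed stable load, a fixed phase-type service distribution for both classes, and delay rates in a fixed interval $[\gamma,\gamma+\Delta]$ with $0<\Delta\le\gamma$.

- *Lower bound:* Computing the mean waiting time of either class to $p$ bits is #P-hard for hyperexponential delays. This holds at every fixed rational load, for every rational $\Delta$, and already for exponential service.
- *Upper bound:* The exponential dependence on the number of phases can be removed. A state space of integer partitions gives error $\epsilon$ in time $\exp(O(\sqrt{\log(1/\epsilon)}))$ times a polynomial in the input length.
- *High-frequency identity:* We find the high-frequency limit of every derivative of the mean workload with respect to the delay density, taken at the exponential density. With unit mean service time, the limit does not depend on the load, the delay rate or the service distribution.

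### C. Organization

Section II defines the problem and states the theorems. Section III extracts derivatives from values of the mean workload, and Section IV finds their high-frequency limit. Section V uses this limit to count cliques. Section VI proves the upper bound, and Section VII concludes.

## II. System Model and Main Results

### A. Arrival Process and Computational Problem

Fix rationals $0<\lambda<1/2$ and $0<\Delta\le\gamma$. Fix a phase-type service time $X>0$ with $\mathbb E[X]=1$, given by a rational representation without unreachable phases.

Primary customers ($\mathrm{C_P}$) join a single-server FCFS queue $\mathrm{Q_M}$ at Poisson rate $\lambda$. Each places a secondary customer ($\mathrm{C_S}$) in an infinite-server queue $\mathrm{Q_A}$. After a delay with density $f_Y$, that customer moves to $\mathrm{Q_M}$. All delays and service times are independent, and all service times are distributed as $X$. The load is $2\lambda$.

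Let $\mathcal W(s)$ be the work reaching $\mathrm{Q_M}$ during $[-s,0]$. The stationary workload and its mean are
$$V=\sup_{s\ge0}\,(\mathcal W(s)-s),\qquad w(f_Y)=\mathbb E[V].$$
By PASTA and Brumelle's formula [12], the waiting times satisfy
$$\mathbb E[W_{\mathrm{C_P}}]=w,\qquad w=\lambda\big(\mathbb E[W_{\mathrm{C_P}}]+\mathbb E[W_{\mathrm{C_S}}]+\mathbb E[X^2]\big).$$
Computing the mean waiting or system time of either class is therefore equivalent to computing $w$. Write $\varphi_a(y)=ae^{-ay}$.

**Definition 1 (MeanWait).** The input is a probability density $f_Y=\sum_{i=1}^kq_i\varphi_{\gamma_i}$ and an integer $p\ge2$. The weights $q_i\ge0$ and rates $\gamma_i\in[\gamma,\gamma+\Delta]$ are rationals in binary, and $p$ is in unary. The output is a rational within $2^{-p}$ of $w(f_Y)$. The input length is denoted by $L$.

### B. Main Results

**Theorem 1.** *For every choice of the fixed data, MeanWait is #P-hard under polynomial-time Turing reductions. If the exponential time hypothesis* [13] *holds, there is a $c>0$ such that MeanWait cannot be solved in time $\mathrm{poly}(L)\,2^{(k+p)^c}$.*

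**Theorem 2.** *For every choice of the fixed data, MeanWait can be solved deterministically in time*
$$\mathrm{poly}(L)\cdot\min\{p^{O(k)},\,e^{O(\sqrt p)}\}.$$
*It can also be solved in polynomial time with a #P oracle.*

Thus the problem is polynomial for each fixed $k$, including the case $k=1$ of [1]. It is equivalent to #P when $k$ varies.

### C. Conventions

The letter $C$ denotes a large integer that depends only on the fixed data and may change between occurrences. A quantity is *accessible* if it can be approximated within $2^{-p}$, for any requested $p$, in polynomial time with an oracle for MeanWait.

**Lemma 3.** *Suppose the values of $\sum_{j<J}a_jx^j$ at $x=h,2h,\dots,Jh$ are known with error at most $E$. Then interpolation recovers $a_j$ with error at most $4^JEh^{-j}$.*

*Proof.* Rescale to $h=1$. The absolute coefficients of the $i$th Lagrange polynomial sum to at most
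$$\frac{\prod_{l\ne i}(1+l)}{(i-1)!\,(J-i)!}\le(J+1)\binom Ji.$$
The sum over $i$ is at most $4^J$. ∎

## III. Perturbing the Triggering Delay

### A. Expansion Around the Exponential Delay

Insert $m$ extra customers into $\mathrm{Q_M}$ at times $x_1,\dots,x_m$. They have independent service times distributed as $X$ and trigger nothing. Let $V^S$ be the workload at time $0$ when only those indexed by $S$ are inserted. For the delay density $\varphi_\gamma$, define
$$\psi_m(x)=\sum_{S\subseteq\{1,\dots,m\}}(-1)^{m-|S|}\,\mathbb E[V^S].$$
This function is symmetric and vanishes if some $x_i>0$. For a bounded function $f$ on $[0,\infty)$, set
$$c_n(f)=\frac1{2^nn!}\int_{\mathbb R^{2n}}\psi_{2n}(x)\prod_{i=1}^nf(|x_{2i}-x_{2i-1}|)\,dx.\tag{1}$$

Since $2\lambda<1$, we can fix a small $\eta>0$ and a rational $\delta>0$ with
$$\lambda(\mathbb E[e^{2\eta X}]-1)\le\eta-\delta.$$
Put $z=\mathbb E[e^{\eta X}]$.

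**Lemma 4.** *The following bounds hold.*

*(i) For every delay distribution, $\mathbb E\big[\sup_{s\ge u}(\mathcal W(s)-s)^+\big]\le Ce^{-\delta u}$.*

*(ii) $|\psi_m(x)|\le C^me^{-\delta\|x\|_\infty}$.*

*(iii) Let $f_1\le2\gamma$ be a probability density and $f=\lambda(f_1-\varphi_\gamma)$. For $0\le t\le1$ and $n\ge1$,*
$$\Big|w\big((1-t)\varphi_\gamma+tf_1\big)-w(\varphi_\gamma)-\sum_{j=1}^nc_j(f)t^j\Big|\le(Cn)^{Cn}t^{n+1}.$$

*Proof.* See the Appendix. ∎

### B. Oscillating Perturbations

The oracle accepts only nearly exponential densities. Nevertheless, it determines $c_n$ in oscillating directions. Let
$$\Gamma(\theta)=\sum_{l=0}^dv_l\cos(2\pi l\theta),\qquad v_l\in\mathbb Q,\qquad\Gamma(0)=0,\tag{2}$$
and put $f_\omega(y)=-\omega^2\Gamma''(\omega y)$.

**Lemma 5.** *For rational $\omega\ge1$, the number $c_n(f_\omega)$ is accessible, in time polynomial in $n,d,\omega,p$ and the bit lengths of the data.*

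*Proof.* *Step 1: signed mixtures.* Consider
$$g=\lambda\sum_ja_j(\varphi_{\gamma_j}-\varphi_\gamma),\tag{3}$$
with rational $a_j$ and rational $\gamma_j\in[\gamma,\gamma+\Delta]$.

Suppose first that all $a_j\ge0$. Then $g=a\lambda(f_1-\varphi_\gamma)$, where $a=1+\sum a_j$ and $f_1=(\varphi_\gamma+\sum a_j\varphi_{\gamma_j})/a$. Query the oracle on $(1-t)\varphi_\gamma+tf_1$ at $t=h,\dots,(n+1)h$, with error $h^{n+1}$. Lemmas 3 and 4(iii) give $c_n(g)$ with error $a^n(Cn)^{Cn}h$. So an $h$ with polynomially many bits suffices.

In general, split $g=g_+-g_-$ according to the signs of the $a_j$. The function $c_n(g_++xg_-)$ is a polynomial in $x$ of degree at most $n$. Interpolate it from $x=1,\dots,n+1$ and evaluate it at $x=-1$. Hence $c_n(g)$ is accessible.

*Step 2: continuity.* Put $\alpha=\delta/(2n)$ and $|f|_\alpha=\sup_{y\ge0}e^{-\alpha y}|f(y)|$. On the support of $\psi_{2n}$, each distance in (1) is at most $\|x\|_\infty$. Lemma 4(ii) therefore gives
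$$|c_n(f)-c_n(g)|\le(Cn)^{Cn}\max(|f|_\alpha,|g|_\alpha)^{n-1}|f-g|_\alpha.$$
It remains to construct, for any $p'$ and in polynomial time, a function $g$ of the form (3) with $|f_\omega-g|_\alpha=O(2^{-p'})$.

*Step 3: approximation.* Let $\ell_j(y)=e^{-\gamma y}L_j(2(\gamma+\alpha)y)$, where $L_j$ is the Laguerre polynomial. The inequality $|L_j(x)|\le e^{x/2}$ for $x\ge0$ and the Laplace transform of $L_j$ [14] give
$$|\ell_j|_\alpha\le1,\qquad\int_0^\infty\ell_j(y)\,dy=\gamma^{-1}(-1-2\alpha/\gamma)^j.\tag{4}$$
For imaginary $s$, the Laguerre generating function gives
$$e^{-sy}=(1-\zeta)\sum_{j\ge0}\zeta^j\ell_j(y),\qquad\zeta=\frac{s-\gamma}{s+\gamma+2\alpha}.$$
Here $1-|\zeta|^2=4\alpha(\gamma+\alpha)/(|s|^2+(\gamma+2\alpha)^2)$, which is at least inverse polynomial for $|s|\le2\pi d\omega$. Truncating and rounding thus approximates $f_\omega$ within $2^{-p'}$ by a rational combination of polynomially many $\ell_j$.

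The integral of this combination is rational and has absolute value at most $2^{\mathrm{poly}}$. By (4), we can cancel it with a multiple of a single $\ell_j$ of polynomial degree, at a cost of at most $2^{-p'}$ in $|\cdot|_\alpha$. We now have an approximation $P(y)e^{-\gamma y}$ with integral zero, where $P$ is a rational polynomial.

Replace $P(y)$ by $P((1-e^{-\tau y})/\tau)$. Since $0\le y-(1-e^{-\tau y})/\tau\le\tau y^2/2$, the approximation changes by at most $\tau2^{\mathrm{poly}}$, both uniformly and in $L^1$. Choose $\tau=2^{-\mathrm{poly}}$ so that this change is at most $2^{-p'}$ and $\tau\deg P\le\Delta$. Finally, restore integral zero by adding a multiple of $\varphi_\gamma$. The result has the form (3), with $\gamma_j=\gamma+j\tau$. ∎

## IV. High-Frequency Analysis

### A. State Space and Resolvent

In this section the delay is $\mathrm{Exp}(\gamma)$. The system is a Markov chain with states $(x,j)$. The component $x$ records the number of customers in $\mathrm{Q_M}$ and the service phase, and $j$ is the number in $\mathrm{Q_A}$. Let $G$ be the generator, $P_t$ the semigroup and $\pi$ the stationary distribution. Measures are row vectors.

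Let $\mathbf v(x,j)=\mathbb E[V\mid x]$. Let $A$ be the stochastic matrix that inserts one customer into $\mathrm{Q_M}$, so that $A\mathbf v=\mathbf v+\mathbf 1$.

Insertion commutes with both types of arrival. It also commutes with service when the server is busy. Hence the commutator $K=AG-GA$ has nonzero rows only at states where $\mathrm{Q_M}$ is empty. An insertion never leads to such a state, so
$$AK=0,\qquad K\mathbf 1=0.\tag{5}$$

To control errors we use weighted norms. Since $\lambda(z^2-1)<\eta$, we can choose $z<u_0<u_1$ with $\lambda(zu_1-1)<\eta$. For $u\in[u_0,u_1]$, put
$$\Phi_u(x,j)=u^j\,\mathbb E[e^{\eta V}\mid x],\qquad\|\nu\|_u=\sum|\nu|\,\Phi_u.$$
Direct calculation gives
$$G\Phi_u/\Phi_u=\lambda(zu-1)-\gamma j(1-z/u)-\eta\mathbf 1_{\{\mathrm{Q_M}\text{ busy}\}}.$$
This is below a negative constant outside a finite set. The chain is irreducible, and $\Phi_u\ge1$ has finite sublevel sets. Under these conditions, $\|\pi\|_u<\infty$ and $P_t-\mathbf 1\pi$ decays exponentially in the induced operator norm [15]. Hölder's inequality between $u_0$ and $u_1$ makes the decay uniform in $u$.

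Consequently,
$$R(s)=\int_0^\infty e^{-st}(P_t-\mathbf 1\pi)\,dt$$
has norm at most $C$ for all $s\in\mathrm i\mathbb R$ and $u\in[u_0,u_1]$. So do $A$ and $K$. Since the rates of $G$ are $O(1+j)$,
$$\|\nu G\|_{u'}\le\frac C{u-u'}\|\nu\|_u,\qquad u_0\le u'<u\le u_1.\tag{6}$$

Let $\mathcal X$ be the space of complex measures of total mass zero with $\|\nu\|_u<\infty$ for all $u\in[u_0,u_1)$. By the Kolmogorov equations, $R(s)$ inverts $sI-G$ on $\mathcal X$. In particular, on $\mathcal X$,
$$R(s)=s^{-1}I+s^{-1}GR(s),\qquad s\ne0.\tag{7}$$

### B. The Free-Energy Series

Let $\mathbb T=\mathbb R/\mathbb Z$. For a continuous even function $\Gamma$ on $\mathbb T$ with $\Gamma(0)=0$, define the power series
$$Z_r=\int_{\mathbb T^r}\exp\Big(t\sum_{i<j}\Gamma(\theta_i-\theta_j)\Big)d\theta,\qquad U_m=\sum_{r=0}^m(-1)^{m-r}\binom mrZ_r.$$
Give a simple graph $H$ the weight
$$\int\prod_{ij\in E(H)}\big(e^{t\Gamma(\theta_i-\theta_j)}-1\big)\,d\theta.\tag{8}$$
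Then $Z_r$ is the total weight of all graphs on $\{1,\dots,r\}$. By inclusion–exclusion, $U_m$ is the total weight of the graphs on $\{1,\dots,m\}$ without isolated vertices. Thus $U_m$ is divisible by $t^{\lceil m/2\rceil}$, and we can define the formal series
$$\Lambda(\Gamma)=\sum_{n\ge1}\Lambda_n(\Gamma)t^n:=\sum_{m\ge1}\frac{(-1)^{m-1}}mU_m.\tag{9}$$
Only $m\le2n$ contributes to $\Lambda_n$. It follows that, on functions bounded by $2$, the map $\Lambda_n$ is Lipschitz in the supremum norm with constant $(Cn)^{Cn}$.

For $\Gamma$ as in (2), take independent standard normal variables $\xi_l,\xi_l'$ and put
$$b(\theta)=\sum_{l=0}^d\sqrt{v_l}\,\big(\xi_l\cos2\pi l\theta+\xi_l'\sin2\pi l\theta\big).$$
The square roots may be imaginary. The field $b$ is stationary, and $\mathbb E[b(\theta)b(\theta')]=\Gamma(\theta-\theta')$. Write $\langle\cdot\rangle$ for the average over $\mathbb T$. With $t=\varepsilon^2$ we have $\mathbb E[\langle e^{-\varepsilon b}\rangle^r]=Z_r$. Hence, as formal series,
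$$\mathbb E\big[\log\langle e^{-\varepsilon b}\rangle\big]=\sum_{n\ge1}\Lambda_n(\Gamma)\varepsilon^{2n}.\tag{10}$$

### C. The Limit and Its Error

**Lemma 6.** *Let $\Gamma$ be as in (2), and let $n,J\ge1$. There are numbers $a_1,\dots,a_{J-1}$ such that, for all $\omega\ge1$,*
$$\Big|c_n(f_\omega)-2n\Lambda_n(\Gamma)-\sum_{j=1}^{J-1}a_j\omega^{-j}\Big|\le\Big(Cn\sum_l|v_l|^{1/2}\Big)^{2n}\Big(\frac{CJ}\omega\Big)^J.$$

*Proof.* *Step 1: a formal arrival rate.* Set $\mu_0(t)=\pi$ and
$$\mu_m(t)=\int_{-\infty}^t\omega b'(\omega x)\,\mu_{m-1}(x)(A-I)P_{t-x}\,dx.$$
For $m\ge1$ this is a trigonometric polynomial of period $1/\omega$ with coefficients in $\mathcal X$. The formal series $\mu=\sum_m\varepsilon^m\mu_m$ satisfies
$$\mu'=\mu\big(G+\varepsilon\omega b'(\omega t)(A-I)\big).$$

For $x_1<\dots<x_m<0$, the Markov property gives
$$\psi_m(x)=\pi(A-I)P_{x_2-x_1}(A-I)\cdots(A-I)P_{-x_m}\mathbf v.$$
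Thus
$$\mu_m(0)\mathbf v=\frac1{m!}\int\psi_m(x)\prod_{i=1}^m\omega b'(\omega x_i)\,dx.$$
The field $\omega b'(\omega x)$ has covariance $f_\omega$. Wick's formula, with its $(2n)!/(2^nn!)$ pairings, now yields
$$c_n(f_\omega)=\mathbb E[\mu_{2n}(0)\mathbf v].$$

*Step 2: removing the large term.* Define
$$\nu(t)=\mu(t)\,e^{-\varepsilon b(\omega t)(A-I)}=\sum_m\varepsilon^m\nu_m(t).$$
Then $\nu_0=\pi$, and $\nu_m(t)\in\mathcal X$ for $m\ge1$. By (5), the $a$-fold commutator of $A$ with $G$ is $K(-A)^{a-1}$. Therefore
$$\nu'=\nu\,e^{\varepsilon bA}Ge^{-\varepsilon bA}=\nu\Big(G+\sum_{a\ge1}\varepsilon^ab(\omega t)^aG_a\Big),\qquad G_a=\frac{K(-A)^{a-1}}{a!}.$$
Since $G_a\mathbf 1=0$, the Fourier coefficients satisfy
$$\widehat\nu_m(l)=\sum_{a=1}^m\sum_{l'}\widehat{b^a}(l-l')\,\widehat\nu_{m-a}(l')\,G_aR(2\pi\mathrm il\omega).\tag{11}$$

Because $(A-I)\mathbf v=\mathbf 1$ and $(A-I)\mathbf 1=0$, we have $\mu\mathbf v=\nu\mathbf v+\varepsilon b$. Stationarity of $b$ lets us average over one period, so
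$$c_n(f_\omega)=\mathbb E[\widehat\nu_{2n}(0)\mathbf v].$$
Iterating (11) writes $\widehat\nu_{2n}(0)\mathbf v$ as a linear combination of products
$$\pi\,G_{m_1}R(2\pi\mathrm il_1\omega)\cdots G_{m_q}R(2\pi\mathrm il_q\omega)\,\mathbf v,\tag{12}$$
with $m_1+\dots+m_q=2n$ and $l_q=0$. The coefficients do not depend on $\omega$. Their absolute values sum to at most $(2\sum_l|\widehat b(l)|)^{2n}$, whose expectation is at most $(Cn\sum_l|v_l|^{1/2})^{2n}$.

*Step 3: products with all $l_i=0$.* Their total is the coefficient of $\varepsilon^{2n}$ in $\bar\nu\mathbf v$. Here $\bar\nu$ is the unique series with constant term $\pi$ and other coefficients in $\mathcal X$ that solves
$$\bar\nu\bar G=0,\qquad\bar G=G+\sum_{a\ge1}\varepsilon^a\langle b^a\rangle G_a.$$

Put $M(y)=\langle e^{-\varepsilon by}\rangle$ and $M_1(y)=(M(y)-1)/y$. Then $\bar G=G-KM_1(A)$. From (5), induction gives $A^aG=GA^a+KA^{a-1}$ for $a\ge1$. Consequently,
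$$M(A)G=GM(A)+KM_1(A),\qquad M(A)K=K.$$
Together these give the key relation
$$M(A)\,\bar G=G\,M(A).$$
Since $\pi G=0$, we conclude that $\bar\nu=\pi M(A)/M(1)$. Using $A^a\mathbf v=\mathbf v+a\mathbf 1$, we obtain
$$\bar\nu\mathbf v=\pi\mathbf v+\frac{M'(1)}{M(1)}=\pi\mathbf v+\varepsilon\frac{\partial}{\partial\varepsilon}\log\langle e^{-\varepsilon b}\rangle.$$
By (10), the expected coefficient of $\varepsilon^{2n}$ is $2n\Lambda_n(\Gamma)$.

*Step 4: the other products.* In (12), apply (7) to the leftmost resolvent with nonzero argument. Repeat in each resulting term, until no such resolvent remains or $J$ substitutions have been made.

A term that stops after $j<J$ substitutions is a constant multiple of $\omega^{-j}$, with $j\ge1$. At most $2^J$ terms reach $J$ substitutions. Each of them contains a scalar of modulus at most $\omega^{-J}$, at most $J$ factors $G$, and bounded operators whose norms multiply to at most $C^n$.

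Start from $\|\pi\|_{u_1}$, and lower $u$ by $(u_1-u_0)/J$ at each factor $G$. By (6) and $0\le\mathbf v\le\Phi_u/\eta$, each such term is at most $C^n(CJ/\omega)^J$ in modulus. Summing with the coefficient bound from Step 2 proves the lemma. ∎

Lemma 5 permits only polynomially large $\omega$. The expansion to all orders lets us reach exponential accuracy despite this restriction.

**Lemma 7.** *For $\Gamma$ as in (2), the number $\Lambda_n(\Gamma)$ is accessible, in time polynomial in $n,d,p$ and the bit lengths of the $v_l$.*

*Proof.* Take $C$ from Lemma 6 and put $h=1/(8CJ^2)$. Use Lemma 5 to compute $c_n(f_\omega)$ within $8^{-J}$ at $1/\omega=h,\dots,Jh$. At these nodes $CJ/\omega\le1/8$. Lemma 3 recovers the constant term $2n\Lambda_n(\Gamma)$ with error at most
$$2^{-J}\Big(1+\big(Cn\textstyle\sum_l|v_l|^{1/2}\big)^{2n}\Big).$$
A polynomial $J$ suffices, and every frequency $\omega$ used is at most $8CJ^2$. ∎

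## V. Reduction from Clique Counting

### A. Circulant Graphs

A symmetric set $S\subseteq\mathbb Z_N\setminus\{0\}$ defines a graph on $\mathbb Z_N$, in which two vertices are adjacent when their difference lies in $S$. Let $\mathrm{Cl}_r(S)$ count its ordered $r$-cliques with first vertex $0$.

**Lemma 8.** *Computing $\mathrm{Cl}_r(S)$ from $N$ in unary, $S$, and $3\le r\le N$ is #P-hard.*

*Proof.* Counting $r$-cliques in a general graph is #P-hard. Indeed, counting perfect matchings is #P-hard [10], and the perfect matchings of a graph on $2r$ vertices are the $r$-cliques in the complement of its line graph.

Given a graph on $\{1,\dots,m\}$, put $D=3m^2+1$, $s_i=i+Di^2+D^2i^3$ and $N=3s_m+1$. A sum of three $s_i$, taken modulo $N$, determines the first three power sums of the indices. It therefore determines the multiset of indices.

Let $S=\{s_i-s_j:i\sim j\}$. Its elements correspond bijectively to the arcs $(i,j)$. Two arcs $(i,j)$ and $(i',j')$ are adjacent exactly when $\{i,j',j''\}=\{j,i',i''\}$ as multisets, for some arc $(i'',j'')$. Arcs have distinct ends, so this means that either $i=i'$ and $j\sim j'$, or $j=j'$ and $i\sim i'$.

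Hence any $r-1\ge2$ pairwise adjacent arcs have a common tail or a common head, but not both. That vertex and the other ends form an ordered $r$-clique, and every ordered $r$-clique arises once in each way. Thus $\mathrm{Cl}_r(S)$ is $2\,r!$ times the number of $r$-cliques in the given graph. ∎

### B. Proof of Theorem 1

Take an instance of Lemma 8 and put $\kappa=\binom r2$. Choose $n>r$, polynomial in $N$, such that
$$2(4n^2N)^{r-1}(1-1/\kappa)^n\le1/10.\tag{13}$$

*Step 1: a smooth kernel.* Let $\beta(u)=\exp(-u^2/(1-u^2))$ for $|u|<1$, and $\beta(u)=0$ otherwise. For $0<\sigma\le\sigma_0:=1/(4nN)$, define
$$\Gamma_\sigma(\theta)=\sum_{s\in S}\sum_{l\in\mathbb Z}\beta\Big(\frac{\theta-s/N-l}\sigma\Big).$$
This function is even, takes values in $[0,1]$, and vanishes at $0$.

Cauchy's estimate on discs of radius $(1-|u|)/2$ gives $|\beta^{(j)}|\le e\,6^j(j!)^2$. Repeated integration by parts then gives $|\widehat\Gamma_\sigma(l)|\le Ce^{-\sqrt{|l|\sigma}/C}$.

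Trigonometric interpolation at the $2d+1$ points $j/(2d+1)$ has uniform error at most $2\sum_{|l|>d}|\widehat\Gamma_\sigma(l)|$. Round the coefficients $v_1,\dots,v_d$ of the interpolant and set $v_0=-\sum_{l\ge1}v_l$. This gives a kernel of the form (2) within $2^{-p}$ of $\Gamma_\sigma$, with $d$ polynomial in $p$ and $1/\sigma$.

By Lemma 7 and the Lipschitz bound after (9), the series $\Lambda(\Gamma_\sigma)$ modulo $t^{n+1}$ is accessible for $\sigma=i\sigma_0/(2n)$, $1\le i\le2n$.

*Step 2: scaling in the width.* Let $\Xi_j(\sigma)$ be the total weight (8) of the connected graphs on $\{1,\dots,j\}$, for the kernel $\Gamma_\sigma$. We claim that
$$\Xi_j(\sigma)=(\sigma/\sigma_0)^{j-1}\,\Xi_j(\sigma_0),\qquad2\le j\le2n.\tag{14}$$

Fix a connected graph $H$, and set $\theta_1=0$ by rotation invariance. The integrand vanishes unless each $\theta_i$ has the form $a_i/N+\sigma u_i$ with $a_i\in\mathbb Z_N$ and $|u_i|<j-1$. Since $\sigma\le1/(4nN)$, this representation is unique, and on these regions
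$$\Gamma_\sigma(\theta_i-\theta_l)=\mathbf 1_S(a_i-a_l)\,\beta(u_i-u_l).\tag{15}$$
Changing variables to $u_2,\dots,u_j$ produces the factor $\sigma^{j-1}$ and leaves no other dependence on $\sigma$. This proves (14).

*Step 3: recovering $Z_r$.* Decomposing graphs into components gives
$$\sum_{m\ge0}U_m\frac{y^m}{m!}=\exp\Big(\sum_{j\ge2}\Xi_j(\sigma)\frac{y^j}{j!}\Big).$$
Write $\Xi_j=\Xi_j(\sigma_0)$. By (9) and (14), modulo $t^{n+1}$,
$$\Lambda(\Gamma_{x\sigma_0})=\sum_{m=2}^{2n}(-1)^{m-1}(m-1)!\,[y^m]\exp\Big(\sum_{j=2}^{2n}x^{j-1}\Xi_j\frac{y^j}{j!}\Big).$$
The right side is a polynomial in $x$ of degree less than $2n$. Its coefficients are accessible by Step 1 and Lemma 3.

The coefficient of $x^{j-1}$ equals $(-1)^{j-1}\Xi_j/j$ plus a polynomial in $\Xi_2,\dots,\Xi_{j-1}$. That polynomial can be evaluated in polynomial time by truncated series arithmetic, with $\Xi_j,\Xi_{j+1},\dots$ set to zero. We can therefore solve successively for $\Xi_2,\dots,\Xi_r$ modulo $t^{n+1}$.

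All true coefficients are at most $2^{\mathrm{poly}(n)}$ in absolute value. Within distance $1$ of them, each solving step has Lipschitz constant $2^{\mathrm{poly}(n)}$. The $r-1$ steps thus lose only polynomially many bits. Since $Z_r=\sum_m\binom rmU_m$, the number
$$\mathcal I(S):=n!\,[t^n]Z_r=\int_{\mathbb T^r}\Big(\sum_{i<j}\Gamma_{\sigma_0}(\theta_i-\theta_j)\Big)^nd\theta$$
is accessible.

*Step 4: reading off the count.* By (15), the region where all $\kappa$ summands are positive contributes $B\cdot\mathrm{Cl}_r(S)$. Here, with $u_1=0$,
$$B=\sigma_0^{r-1}\int_{\max|u_i-u_j|<1}\Big(\sum_{i<j}\beta(u_i-u_j)\Big)^ndu_2\cdots du_r$$
does not depend on $S$. On $[0,1/n]^{r-1}$ each summand is at least $1-2/n^2$, so $B\ge\frac12\kappa^n(\sigma_0/n)^{r-1}$. The remaining region contributes at most $(\kappa-1)^n$. By (13),
$$\mathrm{Cl}_r(S)\le\mathcal I(S)/B\le\mathrm{Cl}_r(S)+1/10.$$

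Repeat the computation for $S^*=\mathbb Z_N\setminus\{0\}$, for which
$$\mathrm{Cl}_r(S^*)=(N-1)\cdots(N-r+1)\ge\mathrm{Cl}_r(S).$$
The two estimates give
$$\Big|\mathrm{Cl}_r(S^*)\frac{\mathcal I(S)}{\mathcal I(S^*)}-\mathrm{Cl}_r(S)\Big|\le\frac1{10}.$$
Since $\mathcal I(S^*)\ge B\ge2^{-\mathrm{poly}}$, the ratio is accessible. Rounding gives $\mathrm{Cl}_r(S)$, so MeanWait is #P-hard by Lemma 8.

In particular, 3-SAT on $m$ variables reduces in polynomial time to instances with $k+p\le m^C$. For $c<1/C$, an algorithm with running time $\mathrm{poly}(L)2^{(k+p)^c}$ would solve 3-SAT in time $2^{o(m)}$. This contradicts the exponential time hypothesis. ∎

*Remark 1.* The same proof gives #P-hardness for mixtures of Erlang distributions with common rate $\gamma$, with orders in unary. In Lemma 5, stop at $P(y)e^{-\gamma y}$. This is a signed combination of Erlang densities, each bounded by $\gamma$.

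## VI. Finite-State Computation

We now prove Theorem 2. The saving over a vector of $k$ counts comes from sampling the number of stages of each delay in advance.

### A. A Finite Horizon

Delete all pairs whose primary customer arrives before $-T$, and let $V'$ be the resulting workload at time $0$. Split the supremum defining $V$ at $s=T/2$. The difference $V-V'\ge0$ is at most the deleted work arriving in $[-T/2,0]$, plus $\sup_{s\ge T/2}(\mathcal W(s)-s)^+$. By Lemma 4(i),
$$\mathbb E[V-V']\le\lambda\int_{T/2}^\infty e^{-\gamma y}\,dy+Ce^{-\delta T/2}.$$
This is at most $2^{-p-2}$ for an integer $T=O(p)$.

### B. A State Space of Partitions

An $\mathrm{Exp}(\gamma_i)$ delay is a sum of independent $\mathrm{Exp}(2\gamma)$ stages. Their number is geometric with success probability $\gamma_i/(2\gamma)\ge1/2$. A delay drawn from $f_Y$ thus has more than $j$ stages with probability at most $2^{-j}$.

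Let $\Sigma$ be the total number of stages of the pairs born in $[-T,0]$. It is compound Poisson, with $\mathbb E[(3/2)^\Sigma]\le e^{2\lambda T}$. These pairs contain at most $2\Sigma$ customers. For some $n_{\max}=O(p)$, therefore,
$$\mathbb E[V'\mathbf 1_{\{\Sigma>n_{\max}\}}]\le2\,\mathbb E[\Sigma\mathbf 1_{\{\Sigma>n_{\max}\}}]\le2^{-p-2}.$$

To compute $\mathbb E[V'\mathbf 1_{\{\Sigma\le n_{\max}\}}]$, use a Markov chain that records:

- the number of stages created so far;
- the queue length and service phase in $\mathrm{Q_M}$;
- the multiset of the remaining stage counts in $\mathrm{Q_A}$.

Kill the chain when the first component exceeds $n_{\max}$. The third component is a partition of an integer $j\le n_{\max}$, and $j$ has at most $e^{\pi\sqrt{2j/3}}$ partitions [16]. The chain thus has $e^{O(\sqrt p)}$ states, for every $k$.

Its total jump rates are $O(p)$, and its rates have a common denominator of $\mathrm{poly}(L)$ bits. Uniformize it over time $T$, with terminal reward $\mathbf v=O(p)$. Keeping $O(p^2)$ steps gives error at most $2^{-p-2}$. Matrix–vector multiplication now gives the time bound $\mathrm{poly}(L)e^{O(\sqrt p)}$.

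Up to an explicit scalar factor, the same quantity is a sum over paths of polynomial description length. After clearing denominators, each path has a nonnegative integer weight computable in polynomial time. One #P query evaluates this sum.

Finally, let $\Sigma$ count pairs instead of stages, and describe $\mathrm{Q_A}$ by the number of customers with each rate $\gamma_i$. The same estimates apply, and the chain has $p^{O(k)}$ states. This completes the proof of Theorem 2. ∎

## VII. Conclusion

For fixed load and phase-type service, truncation computes the mean waiting time in time polynomial in the number of digits when the delay is exponential. This extends to mixtures of a fixed number of exponentials with rates in $[\gamma,\gamma+\Delta]$. Unless $\mathrm{FP}=\#\mathrm P$, no method extends it to all such mixtures, however small $\Delta$ is. Under the exponential time hypothesis, the cost of error $\epsilon$ lies between $\exp(\log^c(1/\epsilon))$ and $\exp(O(\log^{1/2}(1/\epsilon)))$, up to polynomial factors in the input length.

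The lower bound concerns high precision, with the delay distribution as part of the input. It does not address a single fixed distribution, such as a deterministic delay. Whether the exponent $1/2$ is optimal remains open.

## Appendix: Proof of Lemma 4

Each class separately brings compound Poisson work. The Cauchy–Schwarz inequality therefore gives $\mathbb E[e^{\eta\mathcal W(s)}]\le e^{(\eta-\delta)s}$ for every delay distribution.

Let $X^{(m)}$ be the total service time of $m\ge0$ inserted customers. Split $[u,\infty)$ into unit intervals and use $a^+\le e^{\eta a}/\eta$. This gives
$$\mathbb E\Big[\sup_{s\ge u}(\mathcal W(s)+X^{(m)}-s)^+\Big]\le\frac{z^m}\eta\sum_{j\ge0}e^{(\eta-\delta)(u+j+1)-\eta(u+j)}\le Cz^me^{-\delta u}.\tag{16}$$
The case $m=0$ is (i).

For (ii), let $-u$ be the earliest insertion time. Write $\psi_m$ as a signed sum of $2^{m-1}$ expected increments caused by that insertion. The insertion changes only the terms with $s\ge u$ in the supremum defining the workload. Each expected increment is thus bounded by (16), which proves (ii). The same bound holds for every delay distribution, and also when $V$ is replaced by $V_T=\sup_{0\le s\le T}(\mathcal W(s)-s)$.

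For (iii), note that $V_T$ depends only on the pairs with an arrival in $[-T,0]$. Marked with their service times, these pairs form a Poisson process with a finite intensity measure $(1-t)\mathfrak m_0+t\mathfrak m_1$. The Poisson perturbation formula [6, Ch. 19] reads
$$\frac{d^j}{dt^j}\mathbb E_t[V_T]=\int\mathbb E_t[D_{a_1}\cdots D_{a_j}V_T]\,d(\mathfrak m_1-\mathfrak m_0)^{\otimes j},$$
where $D_a$ is the increment caused by adding the pair $a$. Here the formula follows by differentiating the Poisson series term by term, since $V_T$ is at most the total work.

For a pair with arrival times $x<x'$, the signed intensity is $f(x'-x)\,dx\,dx'$. In terms of single insertions,
$$D_a=D_x+D_{x'}+D_xD_{x'}.$$
A term that contains only one of the two insertions integrates to zero over the other time, because $\int f=0$. Only the term with all $2j$ insertions remains.

By symmetry, the $j$th derivative is therefore $j!$ times the expression (1) of order $j$, with the kernel taken for $V_T$ and the delay density $(1-t)\varphi_\gamma+tf_1$. By the uniform version of (ii), it is at most $(Cj)^{Cj}$ in absolute value, for all $t$ and $T$.

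Apply Taylor's theorem at $t=0$ and let $T\to\infty$. The means converge by monotone convergence. The Taylor coefficients converge to $c_j(f)$ by dominated convergence. This proves (iii). ∎
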